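\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ulim}{\lim\nolimits_{\omega}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}

\title{Under Any Input Distribution, Finite One-Output Secure Computation Is Trivial or Equivalent to Infinitely-Often Oblivious Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two semi-honest users hold correlated inputs from finite alphabets, and one of them is to obtain a randomized function of both inputs. Data characterized when this is possible with information-theoretic security. We prove that every other such problem is equivalent to infinitely-often oblivious transfer (io-OT): it has an efficient protocol that is computationally secure for infinitely many security parameters if and only if oblivious transfer has one. Users and adversaries are non-uniform, and polynomially many rounds are allowed. Earlier theorems of this kind assume that the inputs have full support. When privacy is required only against the user with no output, we prove that any rate below the conditional graph entropy implies io-OT. Both results come from one theorem: unless io-OT exists, each user of an efficient protocol can approximate the other user's best efficient forecasts about it. We also give a dichotomy for constant-round computation of deterministic partial functions on long inputs, and a necessary condition for avoiding io-OT in finite problems with two outputs.
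\end{abstract}

\section{Introduction}
Two users who do not trust each other can compute any function of their data securely, provided they have a protocol for oblivious transfer (OT) \cite{Yao86,GMW87}. Without computational assumptions they can compute very few functions \cite{Kushilevitz92,Beaver89}. A basic question is whether anything lies between these two extremes.

When only one user has an output and every pair of inputs may occur, nothing does. Beimel, Malkin and Micali \cite{BMM99} proved that a finite deterministic function is either computable with perfect security or implies OT, and Kilian \cite{Kilian00} proved this for randomized functions. Completeness has also been studied for long inputs \cite{HNRR06} and for two outputs \cite{MPR12}. A related theorem concerns communication: private information retrieval implies OT as soon as it sends less than the whole database \cite{DMO00}.

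Data \cite{Data16} considered problems $(p_{XY},p_{Z|XY})$ in which Alice holds $X$, Bob holds $Y$, Bob outputs $Z$, and $p_{XY}$ is \emph{arbitrary}. He characterized the problems that have information-theoretically secure protocols, which we call \emph{trivial}. He also showed that the optimal rate with privacy against Alice alone is a conditional graph entropy $H_G(X|Y)$; see also \cite{DKRP20}. This extends the first half of Kilian's dichotomy to every input distribution. The other half does not follow. The known reductions let each user choose between two inputs on its own, so they need a $2\times2$ rectangle inside the support of $p_{XY}$. A non-trivial problem may have no such rectangle, and outside the support a secure protocol may leak anything.

We prove the missing half. Throughout, users are semi-honest, users and adversaries are polynomial-size circuits, and the OT we obtain is secure for infinitely many values of the security parameter (io-OT). Our results are as follows.

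In Section~\ref{sec:forecast} we show that, unless io-OT exists, Bob's best efficient forecast of anything Alice can efficiently compute can be approximated efficiently by Alice too (Theorem~\ref{thm:forecast}). This holds for every efficient protocol, with any polynomial number of rounds.

In Section~\ref{sec:both} privacy is against both users. We prove that every non-trivial finite problem is equivalent to io-OT, and that a protocol with a small constant error already gives io-OT (Theorem~\ref{thm:main}). We exhibit a non-trivial $4\times4$ problem for which no zero-error reduction in the style of \cite{BMM99} exists (Theorem~\ref{thm:box}). For deterministic partial functions on inputs of polynomial length, we prove that either there is a statistically secure, possibly inefficient, protocol, or every secure constant-round protocol implies io-OT (Theorem~\ref{thm:long}).

In Section~\ref{sec:alice} privacy is against Alice only. For every finite problem, an efficient protocol in which Alice's rate is below $H_G(X|Y)$ implies io-OT, however much Bob sends (Theorem~\ref{thm:rate}). In Section~\ref{sec:two} both users have outputs. A secure protocol for a finite problem then implies io-OT unless the problem reduces perfectly to a total function that is not complete (Theorem~\ref{thm:two}).

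The closest work in method is that of Haitner, Nissim, Omri, Shaltiel and Silbak \cite{HNOSS20}. They let honest users run the best efficient forecaster of an \emph{eavesdropper}, and obtain infinitely-often key agreement. We take this idea from them. For OT the adversaries are the users themselves, so we must handle forecasts of forecasts to every depth. We do so with an ultrafilter limit, a device familiar from combinatorics \cite{ES12}. Finite non-trivial correlations are known to give OT \cite{Kilian00,CMW04}, as are protocols whose leakage is suitably small \cite{HMSS19}. Our limit is not finite and comes with no bound on its leakage. We reduce it to a Gaussian pair by a central limit argument in the spirit of Witsenhausen \cite{Wit75}.

We do not know whether io-OT can be replaced by ordinary OT in these results, or whether Theorem~\ref{thm:box} extends to reductions with small error.

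\section{Preliminaries}\label{sec:prelims}
\paragraph{Protocol.} A protocol is a family indexed by a security parameter $\kappa$. There is no trusted setup. The transcript so far determines who speaks next, the prefix-free code of the next message, and whether the protocol has ended. A user may draw privately from any of finitely many fixed distributions on finite sets.\footnote{Each draw can be made from $\kappa$ fair coins, and the coins can be simulated from the outcome, both up to negligible error. So this convention does not affect the existence of io-OT.} The protocol is \emph{efficient} if its number of rounds, and the sizes of the circuits computing messages and outputs, are polynomial in $\kappa$. These circuits can be run on any pair of inputs. The \emph{views} $A$ of Alice and $B$ of Bob consist of the user's input, the user's draws, and the transcript.

\paragraph{Notation.} We write $d(\cdot,\cdot)$ for total variation distance and $U-V-W$ for a Markov chain. Alphabets are finite and fixed, except in Section~\ref{subsec:long}. We put $p_{XYZ}=p_{XY}p_{Z|XY}$, let $\Sup$ be the support of $p_{XY}$, and assume that $p_X$ and $p_Y$ have full support. The letter $K$ always denotes an infinite set of security parameters. We write $U\approx_\epsilon U'$ \emph{on $K$} if every polynomial-size circuit family $D$ satisfies
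\[\limsup_{\kappa\in K}\big|\Pr[D_\kappa(U_\kappa)=1]-\Pr[D_\kappa(U'_\kappa)=1]\big|\le\epsilon .\]

\paragraph{Security.} Let $n=n(\kappa)$ be polynomially bounded, possibly $n=1$, and let $(X^n,Y^n,Z^n)$ be i.i.d.\ with law $p_{XYZ}$. The users get $X^n$ and $Y^n$, and Bob outputs $\hat Z^n$.

\begin{defn}\label{defn:secure}
A protocol is \emph{$\epsilon$-secure against Alice on $K$} if there is $\tilde A$ with $\tilde A-X^n-(Y^n,Z^n)$ and
\[(X^n,Y^n,\hat Z^n,A)\approx_\epsilon(X^n,Y^n,Z^n,\tilde A)\quad\text{on }K.\]
It is \emph{$\epsilon$-secure against Bob on $K$} if there is $\tilde B$ with $\tilde B-(Y^n,Z^n)-X^n$ and
\[(X^n,Y^n,\hat Z^n,B)\approx_\epsilon(X^n,Y^n,Z^n,\tilde B)\quad\text{on }K.\]
\end{defn}
Each condition includes correctness. Even for $\epsilon=0$ the definition is weaker than the usual one, since the advantage need not be negligible and the simulators need not be efficient.

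\paragraph{Oblivious transfer.} A sender has bits $s_0,s_1$, and a receiver with a bit $c$ obtains $s_c$. An OT protocol is \emph{secure on $K$} if three quantities are negligible on $K$: the error probability, the advantage of any polynomial-size family in telling $c=0$ from $c=1$ given the sender's view, and its advantage in telling the two values of $s_{1-c}$ apart given the receiver's view. We say that \emph{io-OT exists} if some efficient OT protocol is secure on some $K$.

An \emph{$\eta$-weak OT on $K$} is an efficient protocol without inputs in which Alice outputs bits $(s_0,s_1)$ and Bob outputs bits $(c,s)$, with the following property. For every polynomial-size $\pm1$-valued family $D$ and all large $\kappa\in K$, each of
\[\Pr[s\ne s_c],\quad \E[D(A)(-1)^c],\quad \E[D(B)(-1)^{s_{1-c}}]\]
is at most $\eta$.

\begin{fact}[Wullschleger \cite{Wul07}]\label{fact:amp}
There is an absolute constant $\eta_0>0$ such that an $\eta_0$-weak OT on $K$ yields an efficient OT protocol that is secure on $K$.
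\end{fact}
In \cite{Wul07} this is stated for $K=\mathbb N$. The construction and its proof are black-box and keep $\kappa$ fixed, so they apply to circuits and to any $K$. The predictors there are also told whether $s=s_c$, which changes the correlations above by at most $2\eta$.

\section{Efficient users, and no oblivious transfer}\label{sec:forecast}
\subsection{Forecasts}
Fix an efficient protocol without inputs and a non-principal ultrafilter $\omega$ on $\mathbb N$. Every bounded real sequence has a limit $\ulim$ along $\omega$, and a strict inequality for the limit holds for infinitely many $\kappa$. Every infinite set $K$ belongs to some such $\omega$.

A \emph{test} is a polynomial-size family of deterministic circuits with one output bit. Let $\mathcal T_A$ and $\mathcal T_B$ be the sets of all tests on Alice's view and on Bob's view. The joint law of any finitely many tests has a limit along $\omega$, and these limits are consistent. Kolmogorov's extension theorem therefore gives a random pair
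\[(\bA,\bB)\in\{0,1\}^{\mathcal T_A}\times\{0,1\}^{\mathcal T_B},\]
with the product $\sigma$-algebra. We call it the \emph{limit} of the protocol. Informally, $\bA$ lists everything that Alice can efficiently compute from her view.

A \emph{cylinder function} depends on finitely many coordinates. Such functions are dense in $L^1$ and $L^2$. A cylinder function $\Phi$ can be evaluated efficiently on real views by running the tests that it uses. We call the result $\Phi_\kappa$, so that $\ulim\E\Phi_\kappa=\E\Phi$.

\begin{thm}\label{thm:forecast}
Suppose that io-OT does not exist. Let $(\bA,\bB)$ be the limit of an efficient protocol without inputs. Then for every square-integrable function $f$ of $\bA$, the forecast $\E[f\,|\,\bB]$ is almost surely equal to a function of $\bA$.
\end{thm}

The proof uses two lemmas, which are proved in the Appendix. Let $(\bA^N,\bB^N)$ consist of $N$ independent copies of the limit. The first lemma says that an efficient user who processes $N$ views jointly gains nothing over the limit.

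\begin{lem}\label{lem:copies}
Fix $N$ and a real cylinder function $\Phi$ of $(\bA^N,\bB^N)$. Let $D$ be a polynomial-size $\pm1$-valued family applied to Bob's views in $N$ independent runs. Then
\[\big|\ulim\E[D_\kappa\Phi_\kappa]\big|\le\E\big|\E[\Phi\,|\,\bB^N]\big|.\]
The same holds for Alice, with $\bA^N$ in place of $\bB^N$.
\end{lem}

The second lemma extracts a nearly secret random edge of an 8-cycle.

\begin{lem}\label{lem:cycle}
Suppose that for some square-integrable $f(\bA)$, the forecast $\E[f\,|\,\bB]$ is not almost surely a function of $\bA$. Then for every $\eta>0$ there are $N$ and cylinder functions
\[L_A(\bA^N)\in\{0,2,4,6,\bot\},\quad L_B(\bB^N)\in\{1,3,5,7,\bot\}\]
with the following property. Let $\Ev$ be the event that neither label is $\bot$. Let $\xi=\pm1$ if $\Ev$ occurs and $L_A-L_B\equiv\pm1\pmod 8$, and let $\xi=0$ otherwise. Then each of
\begin{equation}\label{eq:three}
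\Pr[\Ev,\xi=0],\quad \E\big|\E[\xi\,|\,\bA^N]\big|,\quad \E\big|\E[\xi\,|\,\bB^N]\big|
\end{equation}
is strictly less than $\eta\Pr[\Ev]$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Suppose that the conclusion fails, and apply Lemma~\ref{lem:cycle} with $\eta=\eta_0/3$. We build a weak OT.

{\bf Protocol:} In one attempt, the users run the given protocol $N$ times, compute their labels, and announce whether these equal $\bot$. They stop at the first attempt in which $\Ev$ occurs. If $\kappa$ attempts fail, they output zeros. Otherwise they output according to these tables.
\[
\begin{array}{c|cccc}
L_A&0&2&4&6\\\hline
s_0s_1&00&01&11&10
\end{array}\qquad
\begin{array}{c|cccc}
L_B&1&3&5&7\\\hline
c\,s&00&11&01&10
\end{array}
\]
This protocol is efficient. Since $\Pr[\Ev]>0$, the probability that all attempts fail tends to $0$ along $\omega$. Given the failed attempts, the successful one is distributed as a single attempt conditioned on $\Ev$. We may therefore hard-wire the failed attempts into any adversary.

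The tables show that $s=s_c$ whenever $\xi\neq0$, so the error probability is at most $\eta$ in the limit. When $\xi\ne0$, they also show that $(-1)^{s_{1-c}}$ equals $\xi$ times a sign determined by $L_B$. Let $D'$ be Bob's predictor $D$ multiplied by this sign. Then
\[\E[D\cdot(-1)^{s_{1-c}}\,|\,\Ev_\kappa]\le
\frac{|\E[D'\xi_\kappa]|+\Pr[\Ev_\kappa,\xi_\kappa=0]}{\Pr[\Ev_\kappa]}.\]
By Lemmas~\ref{lem:copies} and~\ref{lem:cycle}, the limit of the right side is at most $2\eta$. The same bound holds for Alice, because $(-1)^c$ equals $\xi$ times a sign determined by $L_A$ when $\xi\neq0$.

Let $e_k(\kappa)$ be the largest of the error probability and the two correlations achievable by circuits of size at most $\kappa^k$. The optimal circuits form polynomial-size families, so $\ulim e_k\le2\eta<\eta_0$ for every $k$. Choose $\kappa_1<\kappa_2<\cdots$ with $e_k(\kappa_k)\le\eta_0$. Since $e_k$ is non-decreasing in $k$, the protocol is an $\eta_0$-weak OT on $\{\kappa_1,\kappa_2,\dots\}$. By Fact~\ref{fact:amp}, io-OT exists, which is a contradiction.
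\end{proof}

\subsection{A Substitute for the Transcript}
The converses in \cite{Data16} rest on the Markov chain $\hat Z-(M,Y)-X$, where $M$ is the transcript. This chain is of no use against efficient users, because $\hat Z$ may be hard to sample from $(M,Y)$. Theorem~\ref{thm:forecast} supplies a variable $W$ that can take the place of $M$.

Define \emph{Alice's rate on $K$} as the limit superior, over $\kappa\in K$, of the expected number of bits that she sends divided by $n$.

\begin{lem}\label{lem:W}
Suppose that io-OT does not exist. Let an efficient protocol be $\epsilon$-secure against Alice on $K$, and let $R$ be Alice's rate on $K$. Then there is a law $\pi$ of $(X,Y,\hat Z,W)$, with $(X,Y)\sim p_{XY}$ and $W\in[0,1]^{\X}$, such that:
\begin{enumerate}
\item Given $(X,Y,W)$, the law of $\hat Z$ is a kernel $q(\cdot\,|W,Y)$.
\item $d(\pi,\pi_A)\le\epsilon$ for a law of the form $\pi_A=p_{XYZ}(x,y,z)\,\sigma_x(dw)$.
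\item If the protocol is also $\epsilon$-secure against Bob on $K$, then $d(\pi,\pi_B)\le\epsilon$ for a law of the form $\pi_B=p_{XYZ}(x,y,z)\,\tau_{yz}(dw)$.
\item $I(X;\phi(W)\,|\,Y)\le R$ for every measurable $\phi$ with finite range.
\end{enumerate}
\end{lem}
\begin{proof}
{\bf Reduction to one instance:} We use the standard embedding of \cite{BR14}. On single inputs $x,y$, Alice draws a uniform index $T\in\{1,\dots,n\}$ together with $X^{T-1}$ and $Y_{T+1}^n$, and sends them to Bob.\footnote{Drawing $T$ from fair coins introduces a negligible error, which disappears in the limit.} She privately draws $X_{T+1}^n$ given $Y_{T+1}^n$, and he privately draws $Y^{T-1}$ given $X^{T-1}$. They set $(X_T,Y_T)=(x,y)$ and run the protocol. Bob outputs $\hat Z_T$. The new views are $A'=(T,Y_{T+1}^n,A)$ and $B'=(T,X^{T-1},B)$.

If $(x,y)\sim p_{XY}$, then $(X^n,Y^n)$ is i.i.d.\ and independent of $T$. The simulated views $(T,Y_{T+1}^n,\tilde A)$ and $(T,X^{T-1},\tilde B)$ satisfy the single-letter Markov chains of Definition~\ref{defn:secure}. So the new protocol inherits $\epsilon$-security. By the chain rule,
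\begin{align}
I(X_T;B'|Y_T)&=\frac1n\sum_{i=1}^n I(X_i;B\,|\,X^{i-1},Y^n)\notag\\
&=\frac1n I(X^n;B\,|\,Y^n).\label{eq:info}
\end{align}
Fix $Y^n$ and all the randomness that Bob might use. Then $B$ is determined by the string of bits that Alice sends, and the possible strings form a prefix-free set. Hence \eqref{eq:info} is at most Alice's expected number of bits divided by $n$.

{\bf The variable $W$:} Run the new protocol on \emph{independent uniform} inputs, which the users draw themselves. Let $(\bA,\bB)$ be its limit along an ultrafilter containing $K$. Then $X$ is a cylinder function of $\bA$, and $Y,\hat Z$ are cylinder functions of $\bB$. Put
\[W=\big(\Pr[X=x\,|\,\bB]\big)_{x\in\X}.\]
By Theorem~\ref{thm:forecast} there are measurable maps with $W=w_A(\bA)=w_B(\bB)$ almost surely. By the definition of $W$ we have $X-W-\bB$, and hence $X-(W,Y)-\hat Z$. Let $q$ be the corresponding kernel.

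Now reweight the limit by the density $|\X||\Y|\,p_{XY}(X,Y)$. The result is the limit of the executions with inputs drawn from $p_{XY}$. Reweighting preserves almost sure equalities, and it preserves conditional laws given $(X,Y,W)$. Let $\pi$ be the reweighted law of $(X,Y,\hat Z,W)$. Then item 1 holds.

{\bf Items 2 and 3:} Apply all tests in $\mathcal T_A$ to Alice's simulated view and take the limit. This gives a tuple $(X,Y,Z,\tilde\bA)$ with $\tilde\bA-X-(Y,Z)$. Each cylinder event is decided by a polynomial-size family. So the laws of $(X,Y,\hat Z,\bA)$ and $(X,Y,Z,\tilde\bA)$ differ by at most $\epsilon$ on cylinder events. These events form an algebra that generates the $\sigma$-algebra, so the same bound holds for all events. Applying $w_A$ gives item 2. Item 3 follows in the same way with $w_B$.

{\bf Item 4:} Let $\psi$ be a cylinder function. By \eqref{eq:info}, data processing, and continuity of mutual information on fixed finite alphabets, $I(X;\psi(\bB)|Y)\le R$. The variable $\phi(w_B(\bB))$ agrees, with probability arbitrarily close to $1$, with cylinder functions taking values in the range of $\phi$. Continuity gives the claim.
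\end{proof}

\section{Privacy against both users, and Bob computes}\label{sec:both}
\subsection{Finite Alphabets}
Form a bipartite graph by joining $x$ to $(y,z)$ whenever $p_{XYZ}(x,y,z)>0$. Write $x\equiv x'$ if $x$ and $x'$ lie in the same component. This is the equivalence relation of \cite{Data16}. Let
\[\Delta=\max\ d\big(p_{Z|XY}(\cdot|x,y),\,p_{Z|XY}(\cdot|x',y)\big),\]
where the maximum is over $x\equiv x'$ and $y$ with $(x,y),(x',y)\in\Sup$. Let $p_*$ be the least positive value of $p_{XYZ}$.

By \cite[Theorem 1]{Data16}, the problem has a perfectly secure protocol if and only if $\Delta=0$. In that case Alice simply sends the class of her input.

\begin{thm}\label{thm:main}
Let $(p_{XY},p_{Z|XY})$ be a problem on finite alphabets, with arbitrary support and with $\Delta>0$. For non-uniform semi-honest users, the following are equivalent.
\begin{enumerate}
\item[(a)] io-OT exists.
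\item[(b)] For some $K$, an efficient protocol with $n=1$ is secure against both users on $K$, with negligible advantage.
\item[(c)] For some $K$ and some $\epsilon<p_*\Delta/4$, an efficient protocol of some block length is $\epsilon$-secure against both users on $K$.
\end{enumerate}
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b) is the completeness of OT \cite{GMW87,Goldreich04}, whose proof keeps $\kappa$ fixed. (b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a): Suppose that (c) holds and io-OT does not exist. Take $\pi,\pi_A,\pi_B$ and $q$ from Lemma~\ref{lem:W}. Then
\[\sum_{x,y,z}p_{XYZ}(x,y,z)\,d(\sigma_x,\tau_{yz})=d(\pi_A,\pi_B)\le2\epsilon.\]
If $x\equiv x'$, a shortest path between them in the bipartite graph uses each edge at most once. The triangle inequality along this path gives
\begin{equation}\label{eq:path}
d(\sigma_x,\sigma_{x'})\le2\epsilon/p_*.
\end{equation}

Consider the operation that discards the output and draws it afresh from $q(\cdot|W,Y)$. It leaves $\pi$ unchanged. It therefore maps $\pi_A$ to a law within $\epsilon$ of $\pi$, and so within $2\epsilon$ of $\pi_A$. Put $r_{xy}=\int q(\cdot|w,y)\,\sigma_x(dw)$. Comparing the marginals on inputs and output gives
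\begin{equation}\label{eq:decode}
\sum_{x,y}p_{XY}(x,y)\,d\big(p_{Z|XY}(\cdot|x,y),r_{xy}\big)\le2\epsilon.
\end{equation}

Let $x,x',y$ attain $\Delta$; then $x\neq x'$. By \eqref{eq:path}, $d(r_{xy},r_{x'y})\le2\epsilon/p_*$. The distances in \eqref{eq:decode} for $(x,y)$ and $(x',y)$ sum to at most $2\epsilon/p_*$. Hence $\Delta\le4\epsilon/p_*$, which contradicts (c).
\end{proof}

In particular, all non-trivial finite one-output problems are equivalent to one another, in the infinitely-often sense, whatever their supports.

\subsection{Zero-Error Reductions}
For a non-trivial deterministic function with full support, two calls to an ideal box for the function give OT with no error and no leakage \cite{BMM99}. In our OT protocol, by contrast, the honest users run near-optimal attacks on the given protocol. The next example shows that the simpler kind of reduction is no longer available.

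Let $p_{XY}$ be uniform on the eight filled cells below. The entries are Bob's outputs.
\[
\begin{array}{c|cccc}
 &y=1&y=2&y=3&y=*\\\hline
x=0&0& & &0\\
x=1&0&0& & \\
x=2& &0&0& \\
x=3& & &0&1
\end{array}
\]
Here $0\equiv1\equiv2\equiv3$, so $\Delta=1$.

Consider the following box. One user supplies $x$. The other supplies $y$ and receives $F(x,y)$, which is $1$ if $y=*$ and $x\ge2$, and $0$ otherwise. If $(x,y)\notin\Sup$, each user's input is also added to the other's view, as leakage that adversaries can read but the calling protocol cannot. The box solves the problem with perfect security.

\begin{thm}\label{thm:box}
No OT protocol that makes finitely many calls to this box, in either direction, has both of the following properties.
\begin{enumerate}
\item It never errs.
\item The sender's views for $c=0$ and $c=1$ are at total variation distance less than $1/2$, and so are the receiver's views for the two values of $s_{1-c}$.
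\end{enumerate}
\end{thm}
\begin{proof}
Let Alice be the sender, and fix $s_0=0$. Take a random execution with $(s_1,c)=(0,0)$. By property 2, with probability above $1/2$ Alice's view is also possible under $(0,1)$. With probability above $1/2$ Bob's view is also possible under $(1,0)$. So there are executions $e_1,e_2,e_3$, with $(s_1,c)=(0,1),(0,0),(1,0)$, such that Alice has the same view in $e_1,e_2$ and Bob has the same view in $e_2,e_3$. All three have the same transcript.

Consider a call in which Alice supplies $x$. Its inputs in $e_1,e_2,e_3$ have the form $(x,y),(x,y'),(x',y')$, and $F(x,y')=F(x',y')$. We claim that
\[F(x',y)=F(x,y).\]
This is clear if $x=x'$, if $y=y'$, or if $y\ne*$. Otherwise all three pairs lie in $\Sup$, since the leakage would separate views that are equal. Then $x\in\{0,3\}$ and $|x-x'|=1$, and the claim follows. Calls in the other direction are handled by exchanging $e_1$ and $e_3$.

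Now run Alice with her input and randomness from $e_3$, and Bob with his from $e_1$. By the claim and induction on the steps, each receives the same messages and box outputs as before. Bob outputs $0$, although $s_1=c=1$.
\end{proof}

\subsection{Growing Alphabets}\label{subsec:long}
When the alphabets grow with $\kappa$, the length of a path matters as well as its existence. Let $f_\kappa$ be a deterministic function on $\Sup_\kappa\subseteq\X_\kappa\times\Y_\kappa$, with inputs and outputs of polynomial length. Here we use the usual worst-case notion of security: $n=1$, and the error and the simulation advantage are negligible for every sequence of pairs in $\Sup_\kappa$.

Call $x,x'$ \emph{adjacent} if some $y$ has $(x,y),(x',y)\in\Sup_\kappa$ and $f_\kappa(x,y)=f_\kappa(x',y)$. Say that they \emph{conflict} if some $y$ has $(x,y),(x',y)\in\Sup_\kappa$ and $f_\kappa(x,y)\neq f_\kappa(x',y)$. Let $\mathrm{dist}$ be the distance in the adjacency graph. Let $\ell(\kappa)\le\infty$ be the least distance between conflicting inputs.

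\begin{thm}\label{thm:long}
For such a family of deterministic functions:
\begin{enumerate}
\item[(a)] If $\ell(\kappa)$ grows faster than every polynomial, there is a statistically secure one-message protocol, not necessarily efficient.
\item[(b)] Otherwise, every efficient, computationally secure protocol with a constant number of rounds implies io-OT.
\end{enumerate}
\end{thm}
\begin{proof}
(a) We use the exponential mechanism \cite{MT07}. Put $\beta=\max\{\ell^{-1/2},2^{-\kappa}\}$. Alice sends $w\in\X_\kappa$ with probability proportional to $e^{-\beta\,\mathrm{dist}(x,w)}$. Bob outputs $f_\kappa(x',y)$, where $x'$ is nearest to $w$ among the inputs with $(x',y)\in\Sup_\kappa$.

If $\mathrm{dist}(x,w)<\ell/2$, then $\mathrm{dist}(x,x')<\ell$ and the output is correct. The normalizing constant is at least $1$, so the error probability is at most $|\X_\kappa|e^{-\sqrt\ell/2}$, which is negligible. Alice receives nothing. Any two inputs consistent with Bob's input and the function value are adjacent, so their message probabilities are within a factor $e^{2\beta}$. Bob's view can therefore be simulated from any such input, to within $2\beta$.

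(b) Now $\ell$ is polynomially bounded on some $K$. For $\kappa\in K$, take a shortest path $x_0,\dots,x_\ell$ between conflicting inputs. Let $y_0$ witness the conflict, and let $y_i$ witness the adjacency of $x_{i-1}$ and $x_i$. Let $A^t(i,j)$ and $B^t(i,j)$ be the views after $t$ messages on inputs $(x_i,y_j)$. We may assume that the users alternate. Write $\approx$ for negligible advantage on $K$, for all choices of indices as functions of $\kappa$. Security gives, for every $t$,
\begin{equation}\label{eq:edges}
B^t(i-1,i)\approx B^t(i,i),\qquad A^t(j,j)\approx A^t(j,j+1).
\end{equation}

Call $t$ \emph{blind} if $A^t(i,j)\approx A^t(i,j')$ and $B^t(i,j)\approx B^t(i',j)$ for all indices. Then $t=0$ is blind, and by correctness the last $t$ is not. The number of rounds is constant, so there is a first $t$ that is not blind. The user who sends message $t$ receives nothing in that round, so that user's half of the condition still holds.

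Suppose that Alice sends message $t$. Since $\ell$ is polynomial, the triangle inequality gives indices $i,j$ and a polynomial-size $D$ that tells $B^t(i-1,j)$ from $B^t(i,j)$ with inverse-polynomial advantage on an infinite $K'\subseteq K$. So if Alice encodes a bit as $x_{i-1}$ or $x_i$, then Bob can read it weakly with $y_j$. By \eqref{eq:edges} he cannot read it with $y_i$. Alice cannot tell which of the two inputs he uses.

We finish as in \cite{BMM99}. For each $b\in\{0,1\}$, the users make polynomially many independent runs of the first $t$ rounds, in which Alice encodes $s_b$. Bob uses $y_j$ if $b=c$, and $y_i$ otherwise. He recovers $s_c$ by comparing the number of runs that $D$ accepts with a hard-wired threshold. Hoeffding's inequality gives correctness on $K'$, and a hybrid argument gives both privacy conditions.

If Bob sends message $t$, then Alice tells some $y_j$ from $y_{j+1}$ with some input $x_i$. By \eqref{eq:edges} she cannot do so with $x_j$. The same construction applies with the roles exchanged.
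\end{proof}

\section{Privacy against Alice only, and Bob computes}\label{sec:alice}
We return to finite alphabets. Every problem is now feasible, and the question is the rate. Let $G$ be the graph on $\X$ that joins $x$ and $x'$ if, for some $y$, both $(x,y)$ and $(x',y)$ lie in $\Sup$ and $p_{Z|XY}(\cdot|x,y)\ne p_{Z|XY}(\cdot|x',y)$.

\begin{defn}[Conditional graph entropy \cite{OR01}]
$H_G(X|Y)$ is the minimum of $I(X;\Lambda\,|\,Y)$ over random independent sets $\Lambda$ of $G$ such that $X\in\Lambda$ and $\Lambda-X-Y$.
\end{defn}

\begin{thm}\label{thm:rate}
Let $(p_{XY},p_{Z|XY})$ be a problem on finite alphabets. Suppose that an efficient protocol is $0$-secure against Alice on $K$, and that Alice's rate on $K$ is less than $H_G(X|Y)$. Then io-OT exists.
\end{thm}
\begin{proof}
Suppose that io-OT does not exist, and apply Lemma~\ref{lem:W} with $\epsilon=0$. Then $\pi=p_{XYZ}(x,y,z)\sigma_x(dw)$. So $W-X-Y$, and the law of $\hat Z$ given $(X,Y,W)$ is $p_{Z|XY}(\cdot|X,Y)$. Comparing with item 1 of the lemma, for every $(x,y)\in\Sup$ we get
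\begin{equation}\label{eq:kernel}
q(\cdot|w,y)=p_{Z|XY}(\cdot|x,y)\quad\text{for $\sigma_x$-almost all $w$}.
\end{equation}

Put $\mu=\sum_x\sigma_x$ and
\[\Lambda(w)=\Big\{x:\frac{d\sigma_x}{d\mu}(w)>0\Big\}.\]
Then $X\in\Lambda(W)$ almost surely, and $\Lambda(W)-X-Y$. For $\mu$-almost all $w$, the equality in \eqref{eq:kernel} holds for every $x\in\Lambda(w)$ and every $y$ with $(x,y)\in\Sup$. Its left side does not depend on $x$, so $\Lambda(w)$ is an independent set of $G$. Item 4 of the lemma now gives
\[H_G(X|Y)\le I(X;\Lambda(W)\,|\,Y)\le R,\]
where $R$ is Alice's rate. This is a contradiction.
\end{proof}

\begin{remark}
{\em The threshold is exact. Every rate above $H_G(X|Y)$ is achieved unconditionally by the scheme of \cite{Data16,OR01}, which is efficient when $n(\kappa)$ grows slowly enough. Standard assumptions do allow lower rates. If $X$ is a uniform $m$-bit string, $Y$ is an independent uniform index, and $Z$ is the $Y$th bit of $X$, then $H_G(X|Y)=m$. Rate-1 homomorphic encryption \cite{BDGM19} brings Alice's rate close to $1$. This is the retrieval problem of \cite{DMO00}.}
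\end{remark}

\section{Privacy against both users, and both compute}\label{sec:two}
Let Alice output $Z_1$ and Bob output $Z_2$, according to $p=p_{Z_1Z_2|XY}$, and take $n=1$. Definition~\ref{defn:secure} extends by listing both outputs in each tuple and requiring
\[\tilde A-(X,Z_1)-(Y,Z_2),\qquad\tilde B-(Y,Z_2)-(X,Z_1).\]

A \emph{simple function} is defined on all of $\X\times\Y$ and gives both users the same output $j$, from a finite set, with probability of the form $u_j(x)v_j(y)$. Simple functions are not complete: ideal access to one does not give information-theoretically secure OT \cite{Kilian00,MPR12}.

\begin{thm}\label{thm:two}
Suppose that a finite problem $(p_{XY},p_{Z_1Z_2|XY})$ has an efficient protocol that is $0$-secure against both users on some $K$. Then either io-OT exists, or the problem can be solved with perfect security by one call to a simple function and no other communication.
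\end{thm}
\begin{proof}
Suppose that io-OT does not exist. As in Lemma~\ref{lem:W}, take the limit under independent uniform inputs, but now put
\[W=\big(\Pr[X=x,\hat Z_1=z_1\,|\,\bB]\big)_{x,z_1}.\]
By Theorem~\ref{thm:forecast}, $W$ is almost surely a function of $\bA$ and also of $\bB$. Moreover $(X,\hat Z_1)-W-(Y,\hat Z_2)$. Let $\mu$ be the law of $W$. For every pair $(x,y)$, the conditional law of $(\hat Z_1,\hat Z_2,W)$ is then $M_w(x,z_1;y,z_2)\,\mu(dw)$, where
\[M_w(x,z_1;y,z_2)=u_w(x,z_1)\,v_w(y,z_2)\]
with $u_w,v_w$ non-negative and uniformly bounded. The argument for items 2 and 3 of Lemma~\ref{lem:W} shows that for $(x,y)\in\Sup$ this law equals both $p(z_1,z_2|x,y)\,\sigma_{xz_1}(dw)$ and $p(z_1,z_2|x,y)\,\tau_{yz_2}(dw)$.

Let $\mathcal C$ be the set of non-negative matrices $M$ of rank at most one whose entries with $(x,y)\in\Sup$ satisfy two conditions. First, $M=0$ wherever $p=0$. Second, where $p>0$, the ratio $M/p$ is a function of $(x,z_1)$ alone and also a function of $(y,z_2)$ alone. We have shown that $M_w\in\mathcal C$ for $\mu$-almost all $w$.

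In finite dimension, the mean of a bounded random vector lies in the convex hull of any set that contains it almost surely. Since $\mathcal C$ is closed under non-negative scaling,
\[\int M_w\,\mu(dw)=\sum_{j=1}^m M_j,\qquad M_j=u_j\otimes v_j\in\mathcal C .\]
The function that outputs $j$ with probability $\sum_{z_1,z_2}M_j(x,z_1;y,z_2)$ is therefore well defined and simple. On receiving $j$, Alice draws $z_1$ in proportion to $u_j(x,\cdot)$, and Bob draws $z_2$ in proportion to $v_j(y,\cdot)$. For $(x,y)\in\Sup$ the outputs have law $\sum_jM_j=p$. The probability of $j$ given all inputs and outputs is $M_j/p$. This depends only on $(x,z_1)$, and only on $(y,z_2)$, which is perfect privacy against both users.
\end{proof}

\appendices
\section{Proofs of the Lemmas on Forecasts}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
Write $\Phi$ as a finite sum
\[\Phi=\sum_jc_j\prod_{i=1}^N\alpha_{ji}(\bA_i)\,\beta_{ji}(\bB_i),\]
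where the $\alpha_{ji}$ and $\beta_{ji}$ are indicators of cylinder events. Let $C=\sum_j|c_j|$ and fix $\delta>0$. Choose $[0,1]$-valued cylinder functions $\tilde\alpha_{ji}(\bB)$ within $\delta$ of $\E[\alpha_{ji}(\bA)|\bB]$ in $L^1$. Let $\tilde\Phi$ be the result of replacing every $\alpha_{ji}(\bA_i)$ by $\tilde\alpha_{ji}(\bB_i)$. Since the copies are independent,
\begin{equation}\label{eq:tilde}
\E\big|\tilde\Phi-\E[\Phi\,|\,\bB^N]\big|\le CN\delta .
\end{equation}

Make the same replacements, one at a time, in $\E[D_\kappa\Phi_\kappa]$. The replacement with indices $j,i$ changes this expectation by
\[c_j\,\E\big[D_\kappa\cdot\big(\beta_{ji}(\tilde\alpha_{ji}-\alpha_{ji})\big)_\kappa\cdot\Psi_\kappa\big],\]
where the middle factor is evaluated on run $i$, and $\Psi_\kappa\in[0,1]$ depends only on the other runs. For each $\kappa$, fix the other runs so as to maximize the absolute value of the conditional expectation, and hard-wire them into $D_\kappa$. This gives a polynomial-size family $D'$ on a single view of Bob. Up to the encoding of signs as bits, $D'$ is a test, and hence a coordinate of $\bB$. In the limit, the absolute change is therefore at most
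\[|c_j|\,\Big|\E\Big[D'(\bB)\,\beta_{ji}(\bB)\big(\tilde\alpha_{ji}(\bB)-\E[\alpha_{ji}(\bA)|\bB]\big)\Big]\Big|\le|c_j|\delta.\]
Summing over the replacements and using \eqref{eq:tilde},
\begin{align*}
\big|\ulim\E[D_\kappa\Phi_\kappa]\big|&\le\E|\tilde\Phi|+CN\delta\\
&\le\E\big|\E[\Phi\,|\,\bB^N]\big|+2CN\delta.
\end{align*}
Let $\delta\to0$. The statement for Alice is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
{\bf Step 1: two functions that forecast each other.}
Let $P=\E[\cdot|\bA]$ and $Q=\E[\cdot|\bB]$. These are orthogonal projections on $L^2$, and the hypothesis says that $(1-P)QP\ne0$. The operator $PQP$ is self-adjoint with spectrum in $[0,1]$, and
\[PQP-(PQP)^2=\big((1-P)QP\big)^*\big((1-P)QP\big)\neq0 .\]
So its spectrum contains a point $\rho^2$ with $0<\rho<1$. We fix $\rho$.

Take a unit vector $f_0$ in the spectral subspace of a short interval around $\rho^2$ that excludes $0$ and $1$. Then $f_0$ lies in the range of $P$. It is orthogonal to the constants, which have eigenvalue $1$. Put $g_0=Qf_0/\rho$, which also has mean zero. As the interval shrinks,
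\begin{align*}
\|g_0\|_2^2&=\langle f_0,PQPf_0\rangle/\rho^2\to1,\\
\|Pg_0-\rho f_0\|_2&=\|PQPf_0-\rho^2f_0\|_2/\rho\to0 .
\end{align*}
Approximate $f_0$ and $g_0$ by cylinder functions, then centre and normalize them. For every $\delta>0$ this gives cylinder functions $f(\bA)$ and $g(\bB)$, each of mean $0$ and variance $1$, with
\begin{equation}\label{eq:pair}
\|Qf-\rho g\|_2\le\delta,\qquad\|Pg-\rho f\|_2\le\delta .
\end{equation}
Both functions take finitely many values.

{\bf Step 2: a nearly Gaussian pair.}
Let $N=2m$, $f_i=f(\bA_i)$ and $g_i=g(\bB_i)$. Define $U,V\in\mathbb R^2$ by
\[U=\frac1{\sqrt m}\Big(\sum_{i\le m}f_i,\sum_{i>m}f_i\Big),\quad
V=\frac1{\sqrt m}\Big(\sum_{i\le m}g_i,\sum_{i>m}g_i\Big).\]
Let $\Gamma(\cdot|v)$ be the normal law on $\mathbb R^2$ with mean $\rho v$ and independent coordinates of variance $1-\rho^2$. We claim that for small $\delta$ and every axis-parallel square $\square$,
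\begin{equation}\label{eq:clt}
\limsup_{m\to\infty}\E\big|\Pr[U\in\square\,|\,\bB^N]-\Gamma(\square|V)\big|\le C_\rho\,\delta,
\end{equation}
where $C_\rho$ depends only on $\rho$.

Given $\bB^N$, the $f_i$ are independent and bounded, with means $h_i=(Qf)(\bB_i)$. Their conditional variances are i.i.d.\ with mean $\nu=1-\|Qf\|_2^2$. By \eqref{eq:pair}, $|\nu-(1-\rho^2)|\le2\delta$, so $\nu$ is bounded away from $0$ for small $\delta$. Apply the law of large numbers to these variances, and the Berry--Esseen theorem to the conditional law. The conditional distribution function of $U_1$ then differs from the normal one with mean $m^{-1/2}\sum_{i\le m}h_i$ and variance $\nu$ by an amount that tends to $0$ in probability, in the supremum norm.

The variables $h_i-\rho g_i$ are i.i.d.\ with mean zero, so \eqref{eq:pair} gives
\[\E\Big(m^{-1/2}\sum_{i\le m}h_i-\rho V_1\Big)^2\le\delta^2 .\]
A normal distribution function is Lipschitz in its mean and variance when the variance is bounded away from $0$. This proves the analogue of \eqref{eq:clt} for $U_1$ and an interval. The same holds for $U_2$, and $U_1,U_2$ are conditionally independent, so \eqref{eq:clt} follows. By symmetry it also holds with $(V,U,\bA^N)$ in place of $(U,V,\bB^N)$. Finally, by the central limit theorem, $U$ and $V$ each converge in law to a standard normal vector.

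{\bf Step 3: eight points on a circle.}
For $j\in\mathbb Z_8$, let $\square_j$ be the axis-parallel square of side $\gamma$ centred at
\[z_j=t\,\big(\cos(\pi j/4),\,\sin(\pi j/4)\big).\]
We take $\gamma$ small enough that the squares are disjoint. Set $L_A=j$ if $U\in\square_j$ with $j$ even, and $L_B=j$ if $V\in\square_j$ with $j$ odd. Otherwise the label is $\bot$. Both labels are cylinder functions. On the event $V\in\square_j$, with $j$ odd,
\[\E[\xi|\bB^N]=\Pr[U\in\square_{j+1}|\bB^N]-\Pr[U\in\square_{j-1}|\bB^N],\]
and $\E[\xi|\bB^N]=0$ when $L_B=\bot$. There are similar formulas for $\E[\xi|\bA^N]$ and for the conditional probabilities of $\Ev$ and $\Ev\cap\{\xi=0\}$.

Let $(U^*,V^*)$ be jointly Gaussian, with $V^*$ standard normal and $U^*\sim\Gamma(\cdot|V^*)$. This law is symmetric in $U^*$ and $V^*$. Fix $t$ and $\gamma$, let $m\to\infty$, and then let $\delta\to0$. By Step 2 and the formulas above, $\Pr[\Ev]$ and the three quantities in \eqref{eq:three} converge to their values for $(U^*,V^*)$, with conditioning on $U^*$ and $V^*$ in place of $\bA^N$ and $\bB^N$. It therefore suffices to prove the strict inequalities for the Gaussian pair.

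Its density is continuous. At $(z_i,z_j)$ it equals
\[c(t)\exp\big(\lambda\cos(\pi(i-j)/4)\big),\qquad\lambda=\frac{\rho\,t^2}{1-\rho^2},\]
where $c(t)>0$ does not depend on $i$ or $j$. The cosine is $1/\sqrt2$ for $i-j\equiv\pm1$, and $-1/\sqrt2$ for $i-j\equiv\pm3$. As $\gamma\to0$, the probability of $\Ev$ is thus of order $\gamma^4$, and
\[\Pr[\xi=0\,|\,\Ev]\to\frac1{1+e^{\sqrt2\,\lambda}} .\]
The density takes the same value for $i-j\equiv1$ and $i-j\equiv-1$. Hence $\E|\E[\xi|U^*]|$ and $\E|\E[\xi|V^*]|$ are $o(\gamma^4)$.

Choose $t$ large, then $\gamma$ small, then $\delta$ small, and then $m$ large. Each quantity in \eqref{eq:three} is then less than $\eta\Pr[\Ev]$.
\end{proof}

\end{document}
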